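# NONDEGENERATE MAXIMUM PRINCIPLE FOR SEMILINEAR EVOLUTION INCLUSIONS VIA APPROXIMATE JORDAN CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns Mayer problems for semilinear evolution inclusions in a separable complex Hilbert space, with a compact semigroup, a convex-valued Lipschitzian right-hand side, and a sequentially normally compact target. The maximum principle provides a multiplier that is nonzero at the final time, and we ask for which generators $A$ it stays nonzero at all times. First we attach to an arbitrary generator certain functions $\kappa_\ell(\mu)$, which measure its approximate Jordan chains. Then we show that they govern backward uniqueness for the adjoint differential inequality. If these functions are comparable to nondecreasing ones, the maximum principle is nondegenerate for all systems of two or more inclusions with generator $A$ if and only if $\int^\infty d\mu/\kappa_\ell(\mu)=\infty$ for every $\ell$. Without monotonicity, both implications hold with logarithmic factors in the integrand. Applications include pseudospectral tests and an exact criterion for a class of diffusion operators with complex potentials.

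**Keywords:** optimal control, semilinear evolution inclusions, maximum principle, nontriviality, backward uniqueness, pseudospectra.

## 1 Introduction

Let $X$ be a separable complex Hilbert space with inner product $(\cdot,\cdot)$, put $\langle\cdot,\cdot\rangle:=\operatorname{Re}(\cdot,\cdot)$, and let $A$ generate a compact $C_0$-semigroup on $X$. We consider the *Mayer problem* (P):

$$\text{minimize}\quad \varphi(x(b)) \tag{1.1}$$

among mild trajectories of

$$\dot x(t)\in Ax(t)+F(x(t),t),\qquad x(a)=x_0, \tag{1.2}$$

that satisfy

$$x(b)\in\Omega . \tag{1.3}$$

Here $F$ is convex-valued and Lipschitzian in $x$, the cost $\varphi$ is Lipschitzian, and $\Omega$ is sequentially normally compact. The precise assumptions are given in Section 4.

Mordukhovich and Wang [16] derived Euler–Lagrange and maximum conditions for such problems, with compact-valued $F$, in reflexive separable spaces. Their multiplier consists of a number $\lambda\ge0$ and an adjoint arc $p(\cdot)$ that do not both vanish identically. Securing this kind of nontriviality is a central theme of infinite-dimensional control; see Fattorini [10], Li and Yong [11], Mordukhovich [15], and Liu, Lü, Zhang and Zhang [13].

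In finite dimensions, Gronwall's inequality can be applied in both time directions, and it gives the stronger property

$$\lambda+\|p(t)\|>0\quad\text{for all } t\in[a,b]. \tag{1.4}$$

For unbounded $A$ only one direction is available. A nontrivial multiplier may then vanish on $[a,b-\varepsilon]$, where every velocity satisfies the maximum condition. We call $A$ *nondegenerate* if every optimal process of every problem (P) with this generator has a multiplier satisfying (1.4), and *degenerate* otherwise.

Nondegeneracy turns out to be equivalent to backward uniqueness for the differential inequality

$$\|\dot u(t)-Bu(t)\|\le\ell\|u(t)\|,\qquad B=A^*. \tag{1.5}$$

Sufficient conditions for backward uniqueness go back to Lions and Malgrange [12], Agmon and Nirenberg [1, 2], and Bardos and Tartar [4]. They involve a symmetric principal part, commutator bounds, or resolvent bounds on a sequence of parallel lines. Renardy [18] gave a resolvent condition for the unperturbed case $\ell=0$. Counterexamples to uniqueness for particular classes of differential operators were constructed by Miller [14] and Alinhac [3], among others. Del Santo and Prizzi [8] found a sharp Osgood condition of a different nature, on the time regularity of symmetric coefficients. We know of no published necessary and sufficient test for (1.5) that is free of structural assumptions on $B$.

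The goal of this paper is to give such a test. We look for vectors with $\|e_j\|\le\|e_0\|=1$ that satisfy

$$(B-z)e_j=\sqrt{\kappa j}\;e_{j-1},\qquad j=0,1,2,\dots,$$

up to errors smaller than $\ell$. Let $\kappa_\ell(\mu)$ be the supremum of the numbers $\kappa$ attainable with $\operatorname{Re}z=-\mu$. Informally, $\kappa_\ell(\mu)$ is the speed at which a solution of (1.5) can raise its decay rate $\mu$, so extinction in finite time corresponds to blow-up for $\dot\mu=\kappa_\ell(\mu)$.

The main result, Theorem 5.1, makes this precise. If the functions $\kappa_\ell$ are comparable to nondecreasing ones, then $\operatorname{diag}(A,\dots,A)$ with at least two entries is nondegenerate *if and only if*

$$\int^\infty\frac{d\mu}{\kappa_\ell(\mu)}=\infty\quad\text{for every }\ell>0. \tag{1.6}$$

Without monotonicity, we prove both implications with logarithmic factors inserted in (1.6), and we do not close the gap between them. Sufficiency always covers $A$ itself. In the necessity proof the second component prevents cancellations, and it is not needed when the points $z$ can be chosen as a Lipschitzian function of $\mu$.

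This is the case for $A=d^2/dx^2-(1+i\beta)W(x)$ with $\beta\neq0$ and a regularly growing potential $W$. That operator is nondegenerate exactly when $\int^\infty W^{-1/2}dx=\infty$.

The material is arranged in this way. Section 2 introduces the chains. Section 3 proves the integral test for backward uniqueness, for arbitrary $C_0$-semigroups on Hilbert spaces. Section 4 relates backward uniqueness to the optimality conditions. Section 5 contains the main theorem and its applications.

## 2 Approximate Jordan chains

This section defines the invariant used in the paper and relates it to holomorphic families of approximate eigenvectors. In Sections 2 and 3, $B$ generates an arbitrary $C_0$-semigroup on $X$. Its domain $D(B)$ carries the graph norm, and $B_m:=\operatorname{diag}(B,\dots,B)$ acts on $X^m$.

A *chain of strength $\kappa>0$ at $z\in\mathbb C$* is a sequence $e_j\in D(B)$, $j\ge0$, with $\|e_j\|\le\|e_0\|=1$. Its *defect* is

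$$\sup_{j\ge0}\big\|(B-z)e_j-\sqrt{\kappa j}\,e_{j-1}\big\|,\qquad e_{-1}:=0 .$$

With the convention $\sup\emptyset=0$, put

$$\kappa_\ell(\mu):=\sup\big\{\kappa \;\big|\; \text{some chain of strength }\kappa\text{ at a point with }\operatorname{Re}z=-\mu\text{ has defect}<\ell\big\}. \tag{2.1}$$

A chain of zero defect obeys the relations of the annihilation operator of the harmonic oscillator. This operator is the familiar local model for quasimodes of non-self-adjoint differential operators, where the role of $\kappa$ is played by a Poisson bracket; cf. Davies [7] and Dencker, Sjöstrand and Zworski [9].

Replacing $e_j$ by $\theta^je_j$ with $0<\theta\le1$ lowers the strength to $\theta^2\kappa$ without increasing the defect. Moving $z$ by $\varepsilon$ changes the defect by at most $|\varepsilon|$. Hence $\kappa_\ell$ is lower semicontinuous, and so measurable.

Given a chain for $B_m$, choose a component $i$ with $\|e_0^i\|\ge m^{-1/2}$. The vectors $m^{-j/2}e^i_j/\|e^i_0\|$ form a chain for $B$, which shows that

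$$\kappa_\ell(\mu;B_m)\le m\,\kappa_{\ell\sqrt m}(\mu;B). \tag{2.2}$$

If a chain has defect $d$ and $e_0\in D(B^*)$, then pairing its relation for $j=1$ with $e_0$ gives

$$\sqrt\kappa\le d+\|(B-z)^*e_0\|. \tag{2.3}$$

In particular, $\kappa_\ell\le4\ell^2$ for normal operators.

Holomorphic families of approximate eigenvectors are the objects excluded by Bishop's property $(\beta)$ in [5]. The next two lemmas relate chains to a quantitative version of them.

**Lemma 2.1 (chains from holomorphic families).** *Let $K>0$, $M\ge1$, and $J\in\mathbb N\cup\{\infty\}$. Let $E$ be a holomorphic $D(B)$-valued function near the disc $|w|^2\le JK$, with $\|E(0)\|=1$, such that on this disc*

$$\|E(w)\|\le Me^{|w|^2/K},\qquad \|(B-z-w)E(w)\|\le d\,e^{|w|^2/K}.$$

*Then there is a chain of strength $K/(6M)^2$ at $z$ with defect at most $\max\{d,\,2^{-J}\sqrt{K(J+1)}\}$. If $J=\infty$, the defect is at most $d$.*

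**Proof.** Let $E_j$ be the Taylor coefficients of $E$. For $1\le j\le J$, Cauchy's estimate on the circle $|w|^2=jK$ and the inequality $j!\le j^j$ give

$$\|E_j\|\le\frac{M3^j}{\sqrt{K^jj!}},\qquad \|(B-z)E_j-E_{j-1}\|\le\frac{d\,3^j}{\sqrt{K^jj!}} .$$

Put $\kappa:=K/(6M)^2$. Define $e_j:=\sqrt{\kappa^jj!}\,E_j$ for $j\le J$ and $e_j:=0$ for $j>J$. Then $\|e_j\|\le2^{-j}$, and the errors with $j\le J$ are at most $d$. The only other nonzero error is $\sqrt{\kappa(J+1)}\,\|e_J\|$. △

**Lemma 2.2 (translation of chains).** *Suppose that there is a chain of strength $\kappa$ and defect $d$ at $z$. Then at every $z'$ with $|z'-z|\le\sqrt\kappa/3$ there is a chain of strength $\kappa/1152$ and defect at most $4d$.*

**Proof.** The function $G(\zeta):=\sum_j\zeta^je_j/\sqrt{j!}$ is entire with values in $D(B)$. The Cauchy–Schwarz inequality gives $\sum_j|\zeta|^j/\sqrt{j!}\le\sqrt2e^{|\zeta|^2}$. Therefore

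$$\|G(\zeta)\|\le\sqrt2e^{|\zeta|^2},\qquad\|(B-z-\sqrt\kappa\,\zeta)G(\zeta)\|\le\sqrt2\,d\,e^{|\zeta|^2}.$$

For $\zeta_0:=(z'-z)/\sqrt\kappa$ we have $\|G(\zeta_0)\|\ge1-\sum_{j\ge1}3^{-j}=1/2$. Now apply Lemma 2.1 at $z'$ to $E(w):=G(\zeta_0+w/\sqrt\kappa)/\|G(\zeta_0)\|$, with $K=\kappa/2$, $M=4$, $J=\infty$, and $4d$ in place of $d$. △

## 3 Integral tests for backward uniqueness

In this section we show that a solution vanishing in finite time produces strong chains, and conversely.

A *solution of* (1.5) on $[0,T]$ is a mild solution of $\dot u=Bu+f$ with $\|f(t)\|\le\ell\|u(t)\|$ a.e. It is a *vanishing solution* if $u(T)=0$ and $u\not\equiv0$. By Gronwall's inequality a solution stays at zero once it gets there, so we may always assume that $u(t)\ne0$ for $t<T$. We say that $B$ has *backward uniqueness* if there are no vanishing solutions for any $T,\ell>0$.

Put $I_n:=[2^n,2^{n+1}]$.

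**Theorem 3.1 (chains from a vanishing solution).** *Suppose that* (1.5) *has a vanishing solution. Then $\kappa_{12\ell}(\mu)\to\infty$ as $\mu\to\infty$. Moreover, there are numbers $\tau_n\ge0$ with $\sum\tau_n<\infty$ such that, for all large $n$,*

$$\operatorname{meas}\{\mu\in I_n\mid\kappa_{12\ell}(\mu)<s\}\le\tau_ns\quad\text{whenever }0<s\le2^{3n/2}. \tag{3.1}$$

**Proof.** Multiply the solution by $\min\{1,2t/T\}$ and extend it by zero outside $[0,T]$. We obtain a compactly supported mild solution of $\dot u=Bu+f$ with $\|f\|\le\ell\|u\|+C\mathbf 1_{[0,T/2]}$.

The transform $U(w):=\int e^{wt}u(t)\,dt$ is entire. Testing the equation against $D(B^*)$ and integrating by parts shows that $U(w)\in D(B)$ and

$$(B+w)U(w)=-\int e^{wt}f(t)\,dt .$$

Define $\psi(\mu):=\log\|e^{\mu t}u\|_{L^2}$. Since $u\ne0$ on $(T/2,T)$, we have $e^{\mu T/2}=o(e^{\psi(\mu)})$. Hence

$$\|e^{\mu t}f\|_{L^2}\le2\ell e^{\psi(\mu)}\quad\text{for large }\mu. \tag{3.2}$$

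The numbers $\psi'(\mu)$ and $\psi''(\mu)/2$ are the mean and the variance of the probability density proportional to $e^{2\mu t}\|u(t)\|^2$. Thus $\psi''\ge0$ and $\int\psi''\le T$. In particular, the numbers $\nu_n:=\int_{2^{n-1}}^{2^{n+2}}\psi''$ are summable.

Let $n$ be large, let $0<s\le2^{3n/2}$, and put $K:=576s$. Call $\mu\in I_n$ *good* if

$$\psi(\mu+h)-\psi(\mu)-\psi'(\mu)h\le1+h^2/K\quad\text{for }|h|\le2^{n-1}. \tag{3.3}$$

A point is good whenever the centered maximal function of $\psi''\mathbf 1_{[2^{n-1},2^{n+2}]}$ is at most $1/K$ there. By the Hardy–Littlewood inequality, the points that are not good have measure at most $3K\nu_n=1728\,\nu_ns$. The left side of (3.3) is also at most $\nu_n|h|\le1+\nu_n^2h^2$. So for fixed $s$ and large $n$, every point of $I_n$ is good.

Both assertions of the theorem will therefore follow once we show that $\kappa_{12\ell}(\mu)\ge s$ at every good point.

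Fix a good $\mu$ and define the entire functions

$$E(w):=e^{-\psi(\mu)-\psi'(\mu)w}U(\mu+w),\qquad\Phi(w):=\Big(E(w),\ \frac1{2\ell}(B+\mu+w)E(w)\Big).$$

We use Plancherel's theorem to single out one frequency, in the spirit of Prüss [17]. Together with (3.2) and (3.3), it gives

$$\int\|E(i\xi)\|^2d\xi=2\pi,\qquad\int\|\Phi(h+i\xi)\|^2d\xi\le4\pi e^{2+2h^2/K}\quad\text{for }|h|\le2^{n-1}.$$

Let $E_j(\xi)$ and $\Phi_j(\xi)$ be the Taylor coefficients of $E$ and $\Phi$ at $i\xi$. For large $n$ we have $\sqrt{nK}\le2^{n-1}$. Cauchy's formula on circles of radius $\sqrt{jK}$ and Minkowski's inequality then yield

$$\int\|\Phi_j(\xi)\|^2d\xi\le\frac{4\pi e^{2+2j}}{K^jj!},\qquad0\le j\le n .$$

Since $e^2<8$, summation gives

$$\int\sum_{j=0}^n16^{-j}K^jj!\,\|\Phi_j(\xi)\|^2d\xi<8\pi e^2<36\int\|E_0(\xi)\|^2d\xi .$$

Choose $\xi$ at which the integrand on the left is smaller than $36\|E_0(\xi)\|^2$. Then $E_0(\xi)\ne0$ and

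$$\sqrt{s^jj!}\,\|\Phi_j(\xi)\|<6^{1-j}\|E_0(\xi)\|,\qquad0\le j\le n. \tag{3.4}$$

Put $z:=-\mu-i\xi$. Define $e_j:=(-1)^j\sqrt{s^jj!}\,E_j(\xi)/\|E_0(\xi)\|$ for $j\le n$ and $e_j:=0$ for $j>n$. By (3.4), $\|e_j\|\le\|e_0\|=1$. The second component of $2\ell\,\Phi_j$ is $(B-z)E_j+E_{j-1}$, so (3.4) also gives

$$\|(B-z)e_j-\sqrt{sj}\,e_{j-1}\|<12\ell\quad\text{for } j\le n.$$

The remaining error, at $j=n+1$, is at most $2^{3n/4}\sqrt{n+1}\,6^{1-n}$, which tends to zero. Hence $\kappa_{12\ell}(\mu)\ge s$. △

The converse uses the classical idea of passing from one mode to another with a higher decay rate, as in [3, 14]. Here the modes are Gaussian packets built on chains. Each packet takes over after a fixed number of standard deviations but is cut off only much later. This is what avoids a logarithmic loss of time.

**Theorem 3.2 (vanishing solutions from chains).** *Let $\mu_*\ge1$, and let $\rho\colon[\mu_*,\infty)\to[3,\infty)$ be a Lipschitzian function with*

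$$|\rho'|\sqrt{\log\rho}\le C_0\ \text{ a.e.},\qquad\int_{\mu_*}^\infty\frac{d\mu}{\rho(\mu)^2}<\infty. \tag{3.5}$$

*Suppose that for each $\mu\ge\mu_*$ there is a chain of strength $\rho(\mu)^2$ and defect at most $\ell$ at a point $z(\mu)$ with $\operatorname{Re}z(\mu)=-\mu$. Then the inequality $\|\dot u-B_2u\|\le C\ell\|u\|$, where $C$ is an absolute constant, has a vanishing solution that is smooth on $[0,T)$ with values in $D(B_2)$. If $z(\cdot)$ is Lipschitzian, the same holds for $B$ in place of $B_2$.*

**Proof.** We shall fix absolute constants $S\ge1$ and $\delta\in(0,1/6]$, in this order, and then a small $\eta\in(0,1/8]$. Note that $\rho(\mu)\to\infty$, because $\rho$ is Lipschitzian and $\rho^{-2}$ is integrable.

*Step 1: the envelope.* Define $\mu(s)$ and $t(s)$ for $s\ge0$ by

$$\frac{d\mu}{ds}=\eta r,\qquad\frac{dt}{ds}=\frac1r,\qquad r:=\delta\rho(\mu),\qquad\mu(0)=\mu_*,\quad t(0)=0 .$$

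As $s\to\infty$, we have $\mu\to\infty$ and $t\to T:=\int_{\mu_*}^\infty d\mu/(\eta r^2)<\infty$. Regard all these quantities as functions of $t$, and put $\phi(t):=\int_0^t\mu\,dt$. Then $\phi''=\eta r^2$. Since $d\phi/ds=\mu/r$ is bounded below by a positive constant, $\phi(t)\to\infty$ as $t\uparrow T$.

Let $s_m:=mS$, and let a subscript $m$ denote values at $s_m$. Put

$$L_m:=16\sqrt{\log\rho_m},\qquad y_m:=r_m(t-t_m).$$

By (3.5), the function $(\log\rho)^{3/2}$ is Lipschitzian in $s$ with constant $3\eta C_0/2$. In particular, $L_m=o(m)$. Using $|\alpha^{3/2}-\beta^{3/2}|\ge|\alpha-\beta|\sqrt\beta$, we obtain for large $m$ and small $\eta$

$$|\log(r/r_m)|\le48\eta C_0\le1/20\quad\text{when }|s-s_m|\le2L_m .$$

The window $|y_m|\le L_m$ therefore lies inside this range. On the window,

$$0.9|s-s_m|\le|y_m|\le1.1|s-s_m|,\qquad0\le\phi(t)-\phi(t_m)-\mu_m(t-t_m)\le y_m^2/8. \tag{3.6}$$

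*Step 2: the packets.* Let $g(y):=e^{-y^2/2}$. For real $y$ and complex $w$ we have $|g(y+w)|\le\exp(-y^2/4+3|w|^2/2)$. Cauchy's estimate on $|w|^2=j/3$ gives

$$|g^{(j)}(y)|\le3^j\sqrt{j!}\,e^{-y^2/4}.$$

Let $(e_{m,j})_j$ be the given chain at $z_m:=z(\mu_m)$, and put

$$w_m(t):=\sum_{j\ge0}\frac{\delta^j}{\sqrt{j!}}\,g^{(j)}(y_m)\,e_{m,j}.$$

This series and its derivatives converge in $D(B)$. Since $r_m=\delta\rho_m$, the terms $\rho_m\sqrt j\,e_{m,j-1}$ in $(B-z_m)w_m$ sum exactly to $\dot w_m$. Hence

$$\|\dot w_m-(B-z_m)w_m\|\le2\ell e^{-y_m^2/4},\qquad\|w_m-g(y_m)e_{m,0}\|\le6\delta e^{-y_m^2/4}. \tag{3.7}$$

Take $\chi\in C_c^\infty((-1,1);[0,1])$ equal to $1$ on $[-1/2,1/2]$. With constants $|c_m|=1$ to be chosen and a large $m_0$, define

$$a_m(t):=c_m\chi(y_m/L_m)\,e^{-\phi(t_m)+z_m(t-t_m)},\qquad u:=\sum_{m\ge m_0}a_mw_m .$$

The sum is locally finite on $[t_{m_0},T)$. By (3.6), $e^\phi|a_m|\le e^{y_m^2/8}$, and $e^\phi|a_m|\ge1$ where $|y_m|\le L_m/2$.

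Where the derivative of the cutoff is nonzero, $e^{-y_m^2/16}\le\rho_m^{-4}$. This absorbs the factor $r_m$ produced by differentiating the cutoff. So for large $m$, (3.7) gives

$$e^\phi\|a_mw_m\|\le2e^{-y_m^2/8},\qquad e^\phi\Big\|\Big(\frac d{dt}-B\Big)(a_mw_m)\Big\|\le3\ell e^{-y_m^2/16}.$$

Summing with the help of (3.6), we obtain

$$\|u\|\le C_1e^{-\phi},\qquad\|\dot u-Bu\|\le C_1\ell e^{-\phi}, \tag{3.8}$$

with an absolute constant $C_1$.

*Step 3: the lower bound.* Let $t\in[t_m,t_{m+1}]$, and put $b_i:=e^\phi a_i\,g(y_i)\,e_{i,0}$. One of $|y_m|$ and $|y_{m+1}|$ is at most $0.55S$. Hence

$$\max\{\|b_m\|,\|b_{m+1}\|\}\ge e^{-S^2/6}.$$

For every other index we have $|s-s_i|\ge S$ and $\|b_i\|\le e^{-0.3(s-s_i)^2}$. Together with (3.7), this gives

$$\|e^\phi u-b_m-b_{m+1}\|\le C_2\big(e^{-0.3S^2}+\delta\big)$$

with an absolute constant $C_2$. Choose $S$ and then $\delta$ so that the right side is at most $\frac12e^{-S^2/6}$. Suppose that

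$$\operatorname{Re}(b_m,b_{m+1})\ge0\quad\text{on }[t_m,t_{m+1}]. \tag{3.9}$$

Then $\|u\|\ge\frac12e^{-S^2/6}e^{-\phi}$. In view of (3.8), a shift of time turns $u$ into the required vanishing solution.

It remains to arrange (3.9). For $B_2$, place the chains with even $m$ in the first component and those with odd $m$ in the second. Then $b_m\perp b_{m+1}$.

If $z(\cdot)$ has Lipschitz constant $\Lambda$, we stay in $X$ and choose the $c_m$ recursively so that $(b_m,b_{m+1})\ge0$ at $t_m$. On $[t_m,t_{m+1}]$ this product is either zero throughout, or its argument changes by at most

$$\Lambda(\mu_{m+1}-\mu_m)(t_{m+1}-t_m)\le2\Lambda\eta S^2 .$$

For small $\eta$ this is less than $\pi/2$, and (3.9) follows. △

We can now formulate the test. Divergence of $\int^\infty$ means divergence over every right half-line, and $k$ denotes a positive nondecreasing function.

**(D)** For every $\ell>0$, either $\kappa_\ell\le k$ near infinity for some $k$ with $\int^\infty d\mu/k=\infty$, or

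$$\int^\infty\frac{d\mu}{\kappa_\ell\log^2(2+\kappa_\ell)}=\infty .$$

**(C)** For some $\ell>0$, either $\kappa_\ell\ge k$ near infinity for some $k$ with $\int^\infty d\mu/k<\infty$, or

$$\int^\infty\frac{\log(2+\kappa_\ell)}{\kappa_\ell}\,d\mu<\infty .$$

**(C′)** There are $\ell>0$, a function $k$ with $\int^\infty d\mu/k<\infty$, and a Lipschitzian function $z(\mu)$ with $\operatorname{Re}z(\mu)=-\mu$, such that for all large $\mu$ there is a chain of strength $k(\mu)$ and defect less than $\ell$ at $z(\mu)$.

**Theorem 3.3 (Osgood test for backward uniqueness).** *Condition* (D) *implies backward uniqueness for $B_m$ for all $m\ge1$. Under* (C) *it fails for $B_2$, and under* (C′) *it fails for $B$. In both cases there is a vanishing solution, smooth before its final time, with constant $C\ell$, where $C$ is absolute.*

**Proof.** By (2.2), condition (D) passes from $B$ to $B_m$, so it suffices to treat $m=1$. Suppose that (1.5) has a vanishing solution. We show that both alternatives in (D) fail for $12\ell$.

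Let $\kappa_{12\ell}\le k$ near infinity, and take $s=2k(2^{n+1})$. If $s\le2^{3n/2}$, the set in (3.1) is all of $I_n$, so $2^n\le\tau_ns$. In any case

$$\frac{2^n}{k(2^{n+1})}\le2\tau_n+2^{1-n/2},$$

and thus $\int^\infty d\mu/k<\infty$.

Next, $\kappa_{12\ell}\ge1$ on $I_n$ for large $n$. Splitting $I_n$ according to the dyadic size of $\kappa_{12\ell}$ and using (3.1), we get

$$\int_{I_n}\frac{d\mu}{\kappa_{12\ell}\log^2(2+\kappa_{12\ell})}\le C\tau_n\sum_{i\ge1}i^{-2}+C2^{-n/2}.$$

This is summable in $n$, so (D) fails.

Now assume (C′) or the first alternative in (C). Halving $k$, we may suppose that chains of strength $k(\mu)$ and defect less than $\ell$ exist for all $\mu\ge\mu_*\ge1$. Define $\rho$ by

$$\frac1{\rho(\mu)^2}:=\mu^{-3/2}\Big(1+\frac{\mu_*^{3/2}}{k(\mu_*)}+\frac32\int_{\mu_*}^\mu\frac{\nu^{1/2}\,d\nu}{k(\nu)}\Big).$$

Since $k$ is nondecreasing, $\rho^2\le\min\{k,\mu^{3/2}\}$. Differentiation gives $0\le\rho'\le3\rho/(4\mu)\le\mu^{-1/4}$, and Fubini's theorem gives $\int^\infty\rho^{-2}d\mu<\infty$. Hence Theorem 3.2 applies on a half-line.

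Finally, assume the second alternative in (C), with the integral finite over $[\mu_*,\infty)$. Put

$$\tilde\kappa(\nu):=\min\{\kappa_\ell(\nu)/2,\ \nu^{3/2}\},\qquad\sigma(\mu):=\sup_{\nu\ge\mu_*}\big(\sqrt{\tilde\kappa(\nu)}-3|\mu-\nu|\big).$$

The function $\sigma$ is finite, has Lipschitz constant $3$, and satisfies $\sigma^2\ge\tilde\kappa$. Since $\log(2+s)/s$ is decreasing, $\int^\infty\sigma^{-2}\log(2+\sigma^2)\,d\mu<\infty$. In particular, $\sigma\to\infty$.

For large $\mu$, choose $\nu$ at which the expression defining $\sigma(\mu)$ exceeds $\sigma(\mu)/2$. Lemma 2.2 then gives a chain of strength $\sigma(\mu)^2/4608$ and defect at most $4\ell$ on the line $\operatorname{Re}z=-\mu$. So Theorem 3.2 applies on a half-line, with $\rho:=\sigma/\sqrt{\log\sigma}$ and $4\ell$ in place of $\ell$. △

## 4 Optimality conditions and adjoint arcs

This section connects backward uniqueness with problem (P). From now on $A$ generates a compact semigroup. Variational notions refer to the real inner product $\langle\cdot,\cdot\rangle$, and $\mathbb B$ is the closed unit ball. For integrable $v$ put

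$$x_v(t):=e^{A(t-a)}x_0+\int_a^te^{A(t-s)}v(s)\,ds .$$

A *process* is a pair $(x_v,v)$ with $v(t)\in F(x_v(t),t)$ a.e. A process $(\bar x,\bar v)$ satisfying (1.3) is *optimal* if it minimizes (1.1) among all such processes with $\|x_v-\bar x\|_\infty\le\varepsilon_0$, for some $\varepsilon_0>0$. Our standing assumptions are the following.

**(H1)** $F$ has nonempty closed convex values and is measurable in $t$. The sets $F(0,t)$ are uniformly bounded, and $F(x,t)\subset F(y,t)+\ell_F\|x-y\|\mathbb B$ for all $x,y,t$.

**(H2)** $\varphi$ is Lipschitzian, and $\Omega$ is closed and sequentially normally compact at $\bar x(b)$.

Data that have these properties only near $\bar x$ can be composed with the projections onto small balls around $\bar x(t)$.

We recall the constructions needed from [15]. A vector $\zeta$ is an *$\varepsilon$-normal* to a set at a point $x$ if $\langle\zeta,y-x\rangle\le(\varepsilon+o(1))\|y-x\|$ as $y\to x$ within the set. The *limiting normal cone* $N(\bar x;\cdot)$ consists of the weak limits of $\varepsilon_n$-normals at points $x_n\to\bar x$, where $\varepsilon_n\to0$. The *limiting subdifferential* $\partial\varphi$ is obtained in the same way from $\varepsilon$-subgradients. *Sequential normal compactness* means that every such sequence of normals that converges weakly to zero converges in norm. In Hilbert spaces these definitions agree with those used in [16].

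A *multiplier* for $(\bar x,\bar v)$ is a pair $(\lambda,p)$ with $\lambda\ge0$ and $(\lambda,p(b))\ne0$ such that, for some $q\in L^\infty([a,b];X)$,

$$p(t)=e^{A^*(b-t)}p(b)-\int_t^be^{A^*(s-t)}q(s)\,ds, \tag{4.1}$$

$$q(t)\in\operatorname{clco}\big\{w \;\big|\; (w,p(t))\in N((\bar x(t),\bar v(t));\operatorname{gph}F(\cdot,t)),\ \|w\|\le\ell_F\|p(t)\|\big\}\ \text{ a.e.}, \tag{4.2}$$

$$\langle p(t),\bar v(t)\rangle=\max\{\langle p(t),v\rangle\mid v\in F(\bar x(t),t)\}\ \text{ a.e.}, \tag{4.3}$$

$$-p(b)\in\lambda\partial\varphi(\bar x(b))+N(\bar x(b);\Omega). \tag{4.4}$$

The next result is a variant of [16, Theorem 5.1]. We need the norm bound in (4.2), which is not stated there, so we include a proof. It follows the standard penalization and decoupling method; cf. Clarke [6].

**Theorem 4.1 (Euler–Lagrange conditions with an adjoint estimate).** *Under* (H1) *and* (H2), *every optimal process has a multiplier.*

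**Proof.** Consider the quadruples $(y,v,c,e)\in L^1\times L^1\times\Omega\times X$ with $v(t)\in F(y(t),t)$ a.e. and $\|x_v-\bar x\|_\infty\le\varepsilon_0$. They form a complete metric space for the sum of the norms. On this space the functionals

$$J_n:=\varphi(e)+n\|x_v(b)-e\|^2+n\|x_v(b)-c\|^2+\int_a^b\big(n\|x_v-y\|^2+\|v-\bar v\|^2\big)dt$$

are lower semicontinuous and bounded below. Ekeland's principle gives a point $(y_n,v_n,c_n,e_n)$ at which $J_n\le\varphi(\bar x(b))$ and which minimizes $J_n$ plus $1/n$ times the distance to it. Write $x_n:=x_{v_n}$. Since $\varphi$ is Lipschitzian,

$$\varphi(x_n(b))+\tfrac n2\|x_n(b)-e_n\|^2+n\|x_n(b)-c_n\|^2+n\|x_n-y_n\|_{L^2}^2+\|v_n-\bar v\|^2_{L^2}\le\varphi(\bar x(b))+O(1/n). \tag{4.5}$$

Along a subsequence, $v_n\to v$ weakly in $L^2$. Compactness of the semigroup gives $x_n\to x_v$ uniformly. Hence $y_n\to x_v$ in $L^2$ and $x_v(b)\in\Omega$. By (H1) and Mazur's theorem, $(x_v,v)$ is a process. Optimality and (4.5) now imply that $v_n\to\bar v$ in $L^2$. We may thus assume that $(y_n,v_n)\to(\bar x,\bar v)$ a.e., that $c_n,e_n\to\bar x(b)$, and that $\|x_n-\bar x\|_\infty<\varepsilon_0$.

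Put

$$\xi_n:=2n(x_n(b)-e_n),\qquad\zeta_n:=2n(x_n(b)-c_n),\qquad q_n:=2n(x_n-y_n).$$

Varying $e$ shows that $\xi_n$ is a $1/n$-subgradient of $\varphi$ at $e_n$, so the $\xi_n$ are bounded. Varying $c$ shows that $\zeta_n$ is a $1/n$-normal to $\Omega$ at $c_n$.

Define $p_n$ by (4.1) with $q=q_n$ and $p_n(b)=-\xi_n-\zeta_n$, and put $\tilde p_n:=p_n-2(v_n-\bar v)$. We claim that, for a.e. $t$ and all $(y,v)\in\operatorname{gph}F(\cdot,t)$,

$$\langle q_n,y-y_n\rangle+\langle\tilde p_n,v-v_n\rangle\le n\|y-y_n\|^2+\|v-v_n\|^2+\tfrac1n\big(\|y-y_n\|+\|v-v_n\|\big). \tag{4.6}$$

Otherwise some measurable selection $(y,v)$ violates (4.6) by at least $\gamma>0$ on a set of positive measure, on which all the functions involved are bounded. Replace $(y_n,v_n)$ by $(y,v)$ on a subset of small measure $h$. The trajectory changes by $O(h)$ uniformly. Expanding the squares and using (4.1), we find that the perturbed functional changes by at most $-\gamma h+O(h^2)$. This contradicts minimality and proves the claim.

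By (4.6), the pair $(q_n,\tilde p_n)$ is a $2/n$-normal to the graph at $(y_n,v_n)$. The Lipschitz property and the convexity in (H1) also turn (4.6) into

$$\|q_n\|\le\ell_F\|\tilde p_n\|+\frac{1+\ell_F}n,\qquad\langle\tilde p_n,v-v_n\rangle\le\frac{\|v-v_n\|}n\quad\text{for } v\in F(y_n(t),t). \tag{4.7}$$

Let $\lambda_n:=(1+\|\zeta_n\|)^{-1}$. By (4.7) and Gronwall's inequality, the functions $\lambda_np_n$ are uniformly bounded. The sequence $\lambda_nq_n$ is then bounded in $L^2$ and at almost every point. Pass to a subsequence along which $\lambda_n\to\lambda$ and $\xi_n$, $\lambda_n\zeta_n$, $\lambda_nq_n$ converge weakly to $\xi$, $\zeta$, $q$. Define $p$ by (4.1) with $p(b)=-\lambda\xi-\zeta$. Then (4.4) holds.

Compactness of the semigroup gives $\lambda_np_n(t)\to p(t)$ *in norm* for $t<b$. So for a.e. $t$, every weak cluster point of $\lambda_nq_n(t)$ lies in the set in braces in (4.2). By Mazur's theorem and separation, $q(t)$ lies in the closed convex hull of these cluster points. This proves (4.2), and (4.3) follows from the second inequality in (4.7).

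Finally, if $\lambda=0$ then $\|\lambda_n\zeta_n\|\to1$. Sequential normal compactness gives $p(b)=-\zeta\ne0$. △

**Theorem 4.2 (equivalent forms of nondegeneracy).** *The following are equivalent, where "problem" means a problem* (P) *with generator $A$ on any interval, satisfying* (H1) *and* (H2).

(i) *$A^*$ has backward uniqueness.*

(ii) *In every problem, the arc $p$ of each multiplier is either identically zero or nowhere zero.*

(iii) *$A$ is nondegenerate.*

(iv) *In every problem, each optimal process with $0\notin\partial\varphi(\bar x(b))+N(\bar x(b);\Omega)$ has the bang-bang property $\bar v(t)\in\operatorname{bd}F(\bar x(t),t)$ a.e.*

*Moreover, suppose that* (1.5) *has a vanishing solution, that $e^{A(b-a)}\ne0$, and that $\varepsilon>0$. Then there is a problem with linear dynamics, $\ell_F\le\ell$, a compact control set, a linear cost, and a half-space target that has a unique optimal process, all of whose multipliers satisfy $\lambda=0$ and $p=0$ on $[a,b-\varepsilon]$.*

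**Proof.** By (4.1) and (4.2), the function $p(b-t)$ solves (1.5) with $\ell=\ell_F$. So (i) implies (ii). Theorem 4.1 and (ii) give (iii). Under the hypothesis in (iv), condition (4.4) excludes $p\equiv0$. Hence (ii) and (4.3) give (iv).

Now let $u$ be a vanishing solution of $\dot u=A^*u+f$ on $[0,T]$. Discarding an initial part, we can make $T$ as small as we wish. Put $\tau:=b-T$. For $t\in(\tau,b]$ define

$$\pi(t):=u(b-t),\qquad K(t)x:=\frac{\langle f(b-t),x\rangle}{\|\pi(t)\|^2}\,\pi(t),$$

and let $\pi$ and $K$ vanish on $[a,\tau]$. Then $\|K(t)\|\le\ell$, and $\pi$ is a mild solution of

$$-\dot p=A^*p+K(t)^*p. \tag{4.8}$$

Take $x_0=0$ and $F(x,t):=K(t)x+Q\mathbb B$, where $Q$ is bounded, self-adjoint and injective. If $v=Kx+Qh$ with $\|h(t)\|\le1$, then every solution of (4.8) satisfies

$$\langle p(b),x(b)\rangle=\int_a^b\langle Qp(t),h(t)\rangle\,dt. \tag{4.9}$$

First take $Q=I$, $\Omega=X$, and $\varphi=-\langle\pi(b),\cdot\rangle$. By (4.9), the control equal to $0$ on $[a,\tau]$ and to $\pi/\|\pi\|$ afterwards is optimal. Thus (iv) fails.

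Next let $Q$ be compact. As $T\to0$, the map $p(b)\mapsto p(a)$ defined by (4.8) tends in norm to $e^{A^*(b-a)}\neq0$. So for small $T<\varepsilon$ there is a solution $\pi_1$ of (4.8) with $\pi_1(a)\ne0$, and this solution vanishes nowhere. Put

$$\varphi:=-\langle\pi_1(b),\cdot\rangle,\qquad\Omega:=\Big\{x \;\Big|\; \langle\pi(b),x\rangle\ge\int_a^b\|Q\pi\|\,dt\Big\}.$$

A half-space is sequentially normally compact. By (4.9), a control is feasible exactly when $h=Q\pi/\|Q\pi\|$ a.e. on $(\tau,b)$. The problem is convex, and its unique optimal control equals $Q\pi_1/\|Q\pi_1\|$ on $[a,\tau]$.

Every normal to $\operatorname{gph}F(\cdot,t)$ has the form $(-K(t)^*p,p)$. So the arc of any multiplier solves (4.8), and (4.4) gives $p=\lambda\pi_1+\nu\pi$ with $\nu\ge0$. By (4.3), $p(t)$ is a real multiple of $\pi(t)$ for a.e. $t\in(\tau,b)$, and by continuity also for $t=b$. Thus the solution $\lambda\pi_1$ of (4.8) is a multiple of $\pi$. Evaluating at $a$ gives $\lambda=0$, and then $p=0$ on $[a,\tau]$.

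This proves the last assertion. Since $e^{A(b-a)}\ne0$ on short intervals, it also shows that (iii) fails. △

## 5 Nondegeneracy for semilinear evolution inclusions

We now combine the two preceding sections and then evaluate the test in concrete situations. Write $A_m:=\operatorname{diag}(A,\dots,A)$ on $X^m$. This is the generator for a system of $m$ inclusions coupled through $F$.

**Theorem 5.1 (Osgood criterion for the nondegenerate maximum principle).** *Let $A$ generate a compact $C_0$-semigroup on a separable complex Hilbert space. Define $\kappa_\ell$ by* (2.1) *with $B=A^*$, and consider problems satisfying* (H1) *and* (H2).

(i) *If* (D) *holds, then every $A_m$, $m\ge1$, is nondegenerate and has all the properties listed in Theorem 4.2.*

(ii) *If* (C) *holds, then every $A_m$, $m\ge2$, is degenerate. If* (C′) *holds, then so is $A$. In both cases degeneracy occurs in a problem of the type described in Theorem 4.2, with $\ell_F\le C\ell$ for an absolute constant $C$.*

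(iii) *Suppose that, for all large $\ell$, the function $\kappa_\ell$ lies near infinity between two positive multiples of a positive nondecreasing function. Then for each $m\ge2$, the generator $A_m$ is nondegenerate if and only if*

$$\int^\infty\frac{d\mu}{\kappa_\ell(\mu)}=\infty\quad\text{for every }\ell>0 .$$

**Proof.** Assertions (i) and (ii) follow from Theorems 3.3 and 4.2. For $m>2$ we add zero components to the vanishing solution. In (iii), recall that $\kappa_\ell$ is nondecreasing in $\ell$. So divergence for every $\ell$ gives (D), and convergence for some $\ell$ gives (C). △

Compactness of the semigroup entered only through Theorem 4.1. Theorem 3.3 applies without it to the linear adjoint equations, with bounded coefficients, of smooth semilinear control systems.

The first application uses only resolvent norms. Let $\Sigma_\ell$ be the union of the spectrum of $A$ and the set where $\|(z-A)^{-1}\|>1/\ell$.

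**Corollary 5.2 (pseudospectral tests).** *Let $A$ be as in Theorem 5.1, and let $w\ge2$ denote a nondecreasing function.*

(i) *Suppose that for every $\ell$ there is $w$ with $\int^\infty w^{-2}d\mu=\infty$ such that, for large $\mu$, the set $\Sigma_\ell$ contains no disc of radius $w(\mu)$ centered on the line $\operatorname{Re}z=-\mu$. Then $A$ is nondegenerate.*

(ii) *Suppose that $\int^\infty w^{-2}\log w\,d\mu<\infty$ and that there is a constant $M$ with the following property. For large $\mu$, the resolvent set contains a closed disc of radius $w(\mu)$ whose center $z_\mu$ lies on that line, and*

$$\max\{1,\|(z-A)^{-1}\|\}\le M\|(z_\mu-A)^{-1}\|$$

*on this disc. Then $A_2$ is degenerate.*

**Proof.** Passing from $A$ to $B=A^*$ reflects all these sets in the real axis, so we may work with $B$.

By Lemma 2.2, a chain of strength $\kappa$ and defect less than $\ell$ at $z$ forces the disc of radius $\sqrt\kappa/3$ around $z$ to lie in $\Sigma_{4\ell}$. In (i) we therefore have $\kappa_\ell\le9w^2$, where $w$ corresponds to $4\ell$. Hence (D) holds.

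In (ii), choose a unit vector $y$ with $\|(z_\mu-B)^{-1}y\|\ge\frac12\|(z_\mu-B)^{-1}\|$. Apply Lemma 2.1 to

$$E(\zeta):=\frac{(z_\mu+\zeta-B)^{-1}y}{\|(z_\mu-B)^{-1}y\|},$$

with $J=\lceil4\log w\rceil$, $K=w^2/J$, and $2M$ in place of both $M$ and $d$. We obtain chains of bounded defect and strength at least $cw^2/\log w$. Hence (C) holds. △

Part (i) covers generators whose numerical range lies in a parabola around the negative axis, since then $w=O(\sqrt\mu)$. More generally, it restricts only the size of the discs inside the pseudospectra, not their location.

In the second application the invariant is computed up to constants. Let $W\in C^2(\mathbb R)$ be even and positive, with

$$W(x)\le xW'(x)\le CW(x),\qquad x^2|W''(x)|\le CW(x)\qquad\text{for }x\ge1. \tag{5.1}$$

For real $\beta$, let $A=d^2/dx^2-(1+i\beta)W$ be the operator on $L^2(\mathbb R)$ defined by its sectorial form. It generates a compact analytic semigroup. For $\beta=0$ it is self-adjoint, and hence nondegenerate by (2.3).

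**Theorem 5.3 (diffusion with a complex potential).** *Assume* (5.1) *and let $\beta\ne0$. Then $A$ is nondegenerate if and only if*

$$\int^\infty\frac{dx}{\sqrt{W(x)}}=\infty .$$

*If the integral converges, degeneracy occurs with arbitrarily small $\ell_F$.*

**Proof.** Write $B=A^*=d^2/dx^2-\alpha W$, where $\alpha=1-i\beta$. For large $\mu$, define $R>1$ by $W(R)=\mu/2$, and put $k(\mu):=\mu^{3/2}/R$. By (5.1), $W(x)/x$ is nondecreasing for $x\ge1$, so $k$ increases to infinity. The substitution $\mu=2W(R)$ shows that $\int^\infty d\mu/k$ and $\int^\infty W^{-1/2}dx$ converge or diverge together.

By Theorem 5.1, it suffices to prove two facts for every $\ell>0$ and all large $\mu$. The first is that $\kappa_\ell\le Ck$. The second is that there are chains of strength $ck(\mu)$ and defect less than $\ell$ at the points $z(\mu):=-\mu(1+\alpha)/2$.

*Upper bound.* Cutting off and mollifying shows that $C_c^\infty(\mathbb R)$ is a core for $B$. On this core, integration by parts in $\operatorname{Re}(-Be,We)$ and the bound $|W'|\le CW$ give $\|We\|\le\|Be\|+C\|e\|$. Consequently

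$$D(B)=D(B^*)=\{e\in H^2(\mathbb R)\mid We\in L^2\}.$$

Another integration by parts gives

$$\|(B-z)^*e\|^2\le\|(B-z)e\|^2+4|\beta|\,\|e'\|\,\|W'e\|. \tag{5.2}$$

Let $e=e_0$ belong to a chain of defect less than $\ell$ with $\operatorname{Re}z=-\mu$. Then $\|e'\|^2+\int W|e|^2\le\mu+\ell$. This implies $|z|\le C\mu$, and hence $\|We\|\le C\mu$. Considering $|x|\le R$ and $|x|\ge R$ separately, we get $|W'|\le C(\mu+W)/R$. Therefore $\|e'\|\,\|W'e\|\le Ck(\mu)$. Now (2.3) and (5.2) give $\kappa_\ell\le Ck$ for large $\mu$.

*Lower bound.* We use WKB quasimodes as in Davies [7], keeping track of their dependence on the spectral parameter. Put

$$x=Ry,\qquad h:=\frac1{R\sqrt\mu},\qquad V(y):=\frac{W(Ry)}\mu .$$

By (5.1), the functions $V$ are bounded in $C^2[1/2,3/2]$ uniformly in $\mu$. Also $V(1)=1/2$ and $V'(1)\ge1/2$. We have

$$B-z(\mu)+\mu\zeta=\mu\Big(h^2\frac{d^2}{dy^2}+q^2\Big),\qquad q(y,\zeta)^2:=\tfrac12+\zeta-\alpha\big(V(y)-\tfrac12\big).$$

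Let $|y-1|\le\varepsilon$ and $|\zeta|\le\varepsilon$, where $\varepsilon$ is small and independent of $\mu$. Since $\beta\ne0$, we can choose the branch of $q$ so that $\operatorname{Im}\partial_yq(1,0)$ is bounded below by a positive constant. The phase $\theta(y,\zeta):=\int_1^yq\,dy$ then satisfies

$$\operatorname{Im}\theta(y,0)\le C(y-1)^2,\qquad\operatorname{Im}\theta(y,\zeta)\ge c(y-1)^2-C|\zeta|^2 .$$

With $a:=(q^2)^{-1/4}$ we have

$$\Big(h^2\frac{d^2}{dy^2}+q^2\Big)\big(ae^{i\theta/h}\big)=h^2a''e^{i\theta/h}.$$

Let $G(\zeta):=\chi((y-1)/\varepsilon)\,ae^{i\theta/h}$, with $\chi$ as in Theorem 3.2. This is a holomorphic $D(B)$-valued function. The terms containing derivatives of $\chi$ carry an extra factor $e^{-c\varepsilon^2/(4h)}$. So, in the norm of $L^2(dy)$,

$$\|G(0)\|\ge ch^{1/4},\qquad\|G(\zeta)\|+\frac{\|(B-z(\mu)+\mu\zeta)G(\zeta)\|}{\mu h^2}\le Ch^{1/4}e^{C|\zeta|^2/h}.$$

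Apply Lemma 2.1 to the normalized function $w\mapsto G(-w/\mu)$, with

$$K=\frac{\mu^2h}{C}=\frac{k(\mu)}C,\qquad d=C\mu h^2=\frac C{R^2},\qquad J=\lceil4\log\mu\rceil .$$

This is allowed because $JK=o(\mu^2)$. We obtain chains of strength $ck(\mu)$ at $z(\mu)$ whose defects tend to zero, as required. △

For example, take $W(x)=(1+x^2)\log^\gamma(2+x^2)$ with $\gamma\ge0$, and let $\beta\ne0$. Pointwise nontriviality (1.4) and the bang-bang property of Theorem 4.2 then hold for all data satisfying (H1) and (H2) exactly when $\gamma\le2$.
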